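# Rate Allocation for Periodic Data Aggregation in Undirected Networks: A Constant Gap with Jitter, an Unbounded Gap without

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When only readings with equal timestamps can be merged, the rates that a sensor network sustains depend on when its sources sample. We determine, up to a constant factor, which rates are compatible with evenly spaced sampling. The network is any undirected graph with a convex, downward-closed link capacity region, and each timestamp may use its own aggregation tree.

For every rate vector $x$ allowed by the cut-set bound, all sources can simultaneously report once per frame, where the frames of source $v$ are shorter than $90/x_v$. Periodic sampling with relative jitter $\delta$ and arbitrary offsets is possible at a loss of $O(1/\delta)$. Some jitter is necessary. For exactly periodic sampling, even with the best periods and offsets, the worst-case loss is $\Theta(L)$ when $x$ has $L$ distinct values, and $\Omega(\sqrt{\log n/\log\log n})$ on $n$ nodes. Our rounding method also gives constant-factor approximations for replenishment with fixed turnover times in general metrics, answering a question of Bosman et al.

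**Categories and Subject Descriptors:** C.2.1 [Network Architecture and Design]; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Data Aggregation, Rate Allocation, Periodic Sampling, Cut-Set Bound, Inventory Routing

## 1. INTRODUCTION

In-network aggregation lets one packet carry the contributions of many sensors [2]. Su, Gao, Yang and Cao [1] studied how to share an aggregating network fairly. They observed that the load on a link depends on the timestamp patterns of the sources as well as on their rates. Their analysis treats independent random sampling on a fixed tree, and they point out that periodic collection with controlled offsets resists convex modeling. This leaves a basic question: *which rates can a network deliver when every source must be sampled regularly, and the sampling times and routes are ours to choose?*

**Challenge I: timestamps must sometimes coincide and sometimes differ.** Suppose that many sources lie behind one link of capacity $1/2$. If they sample independently, their rates sum to at most $\ln 2$. If they sample together, each gets rate $1/2$.

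Now suppose that a source $a$ samples at every timestamp and reaches the sink through $b$ or $c$, which are sources of rate $1/2$. Capacity $1/2$ on each of the four links suffices if $b$ and $c$ alternate. It does not suffice if they sample together. In general networks, synchronized power-of-two periods can lose a logarithmic factor [6].

**Challenge II: one sequence of trees must be regular at every time scale.** Tree packing [5] lets each source appear in the right fraction of the trees, but it says nothing about their order. A fast source needs evenly spaced readings over short intervals. Its routes must also pass each slower source at evenly spaced times over long intervals.

We obtain three results for undirected networks.

1. Sampling once per frame achieves the whole cut-set region within a factor of 90 (Theorem 2). The factor does not depend on the topology, the link capacity region or the rates. With fixed link capacities, every source simultaneously gets a constant fraction of the rate it could get alone.
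2. Exactly periodic sampling with $L$ distinct target rates loses a factor $\Theta(L)$ in the worst case (Theorem 3). Up to a constant, it can be no better than serving each rate class separately.
3. Both versions of replenishment with fixed turnover times have constant-factor approximations in general metrics (Theorem 4).

After reviewing earlier work in Section 2, we give the model in Section 3 and the problem in Section 4. Section 5 compares the problem with a convex relaxation, using a rounding theorem proved in Section 6. Section 7 treats exact periodicity. Section 8 discusses replenishment and the limits of our results, and Section 9 concludes.

## 2. RELATED WORK

**Aggregation capacity.** The formulation in [1] belongs to network utility maximization [3]. Banerjee, Gupta and Shakkottai [4] use tree packings to achieve the optimal rate when all sources report at a common rate. For unequal rates, the arborescence packing theorem of Bang-Jensen, Frank and Jackson [5], applied to two opposite copies of each link, gives half of any cut-set rate vector. This is a long-run average and does not bound the time between readings.

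**Recurring visits.** The closest work is that of Bosman, van Ee, Jiao, Marchetti-Spaccamela, Ravi and Stougie [6]. Their clients must be visited from a depot at least once in every interval of a given length. They obtain constant factors on trees and $O(\log n)$ in general metrics, and ask whether a constant is possible in general.

Improving on Nagarajan and Shi [7], Bosman and Olver [8] give an $O(\log\log\min\{n,T\})$ approximation for inventory routing with horizon $T$, by rounding trees with time windows. This is the best published guarantee we know for requirements of our kind. Fukunaga, Nikzad and Ravi [9] obtain constant factors when the benchmark is itself restricted to periodic policies. Related patrolling problems are studied in [10].

**Techniques.** Growing moats around terminals is standard in network design [11]. Splitting an integral flow evenly is a standard consequence of total unimodularity [12]. Our lower bound uses recursive link replacement, as in the diamond graphs of Imase and Waxman [13].

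The new step in the upper bound is to grow a moat until a faster source's flow can serve its center. This gives acyclic single-commodity flows on disjoint parts of the network, joined by detours of bounded total length. The new step in the lower bound is a counting argument: periods and offsets contain too little information to follow many links of a random graph.

## 3. SYSTEM MODEL

### 3.1 Aggregation Model

The network is a connected undirected multigraph $G=(V,E)$ with $n$ nodes, a sink $s$, and sources $S\subseteq V\setminus\{s\}$. Any node may relay. Timestamps are integers. As in [1], readings with equal timestamps merge into one packet, and other readings do not merge.

A *schedule* specifies a set $R_v$ of sampling times for each source $v$, and a tree $T_t$ for each timestamp $t$. The tree $T_t$ contains $s$ and every $v$ with $t\in R_v$, and each of its links carries at most one packet for $t$. Schedules repeat after some finite time. The *rate* of $v$ is the density of $R_v$. The *load* of a link $e$ is the density of $\{t:e\in T_t\}$.

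### 3.2 Timestamp Patterns

**Definition 1.** A *frame* of length $\tau$, where $\tau$ is a power of two, is an interval $[k\tau,(k+1)\tau)$ with $k\in\mathbb Z$.

- A source is *$\tau$-framed* if it has exactly one reading in every frame of length $\tau$.
- It is *$\delta$-periodic* with integer period $q$ and integer offset $o$ if it has exactly one reading in each interval $[o+kq,\,o+kq+\delta q)$ and no others. Here $0<\delta\le1$.
- It is *exactly periodic* if $R_v=o+q\mathbb Z$.

Consecutive readings of a $\tau$-framed source are less than $2\tau$ apart.

## 4. PROBLEM FORMULATION

### 4.1 Constraints

**Network Capacity Constraint.** A schedule is *feasible* if its load vector lies in a given compact, convex, downward-closed region $\Pi\subseteq\mathbb R_+^E$. Fixed link capacities give a box. Time sharing among conflict-free sets of links gives such a region whenever rates and conflicts do not depend on the direction of transmission. The node-exclusive model of [1] is an example.

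**Data Availability Constraint.** A node must hear from its children before it forwards an aggregate. This does not restrict rates. Divide time into blocks, each one repetition of the schedule. For $t$ in block $k$, let the nodes at depth $j$ of $T_t$ transmit in block $k+n-j$. Children then transmit before their parents, the loads are unchanged, and the queues are bounded.

### 4.2 The Rate Allocation Problem

Let $U$ be a continuous nondecreasing utility of the rate vector. Problem $\mathbf P$ is to maximize $U$ over feasible schedules in which every source of positive rate is framed.

## 5. APPROXIMATE PROBLEM

### 5.1 The Cut-Set Relaxation

Write $\partial X$ for the set of links leaving $X\subseteq V$. We say that $y\in\mathbb R_+^E$ *supports* $x\in[0,1]^S$ if
$$y(\partial X)\ge x_v\qquad\text{for all }X\subseteq V\setminus\{s\}\text{ and }v\in X\cap S.$$
Equivalently, each source $v$ on its own can send a flow of value $x_v$ to $s$ within capacities $y$. The *cut-set region* is the convex set
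$$\mathcal C=\{x\in[0,1]^S:\text{ some }y\in\Pi\text{ supports }x\}.$$

The load vector of a schedule supports its rates, since $T_t$ crosses $\partial X$ whenever a source in $X$ samples at $t$. So $\mathcal C$ contains the rates of every feasible schedule, however irregular. The approximate problem $\widetilde{\mathbf P}$ is to maximize $U$ over $\mathcal C$. It is convex when $U$ is concave. From now on we treat sources with $x_v=0$ as relays.

### 5.2 Approximation Analysis

We first replace the capacity constraint by link prices $\ell_e\ge0$, which we regard as lengths. The following theorem is proved in Section 6.

**Theorem 1.** Let $y$ support $x$, where $x_v=1/\tau_v$ and each $\tau_v$ is a power of two. Put $P=\max_v\tau_v$ and $Y=\sum_e\ell_ey_e$. There is a schedule that repeats every $P$ timestamps, makes every source $v$ $\tau_v$-framed, and has mean tree length at most $44.6\,Y$. For rational data with $\ell>0$, any requested tree $T_t$ can be computed in time polynomial in the binary input size.

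**Corollary 1.** For $x$ and $y$ as in Theorem 1, some schedule makes every $v$ $\tau_v$-framed and has load at most $45y_e$ on every link $e$.

PROOF. Let $Z$ be the finite set of load vectors of such framed schedules that repeat every $P$ timestamps. Suppose that no point of $\operatorname{conv}Z$ is componentwise at most $44.6y$. A separating hyperplane then gives $\ell\ge0$ with $\ell\cdot z>44.6\,\ell\cdot y$ for all $z\in Z$, contrary to Theorem 1.

So some convex combination has load at most $44.6y$. Perturb its positive weights to rational ones, keeping the load at most $45y$. Concatenate the corresponding blocks of length $P$ in these proportions. Every frame of every source lies within one block. □

**Theorem 2.** Let $x\in\mathcal C$.

(a) There is a feasible schedule in which every source $v$ is $\tau_v$-framed with $\tau_v<90/x_v$.

(b) Let $0<\delta\le1$. For any integer periods $q_v\ge180/(\delta x_v)$ and any integer offsets, there is a feasible schedule in which all sources are $\delta$-periodic with these periods and offsets.

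PROOF. Let $y\in\Pi$ support $x$, and let $\tau_v$ be the least power of two that is at least $45/x_v$. Then $y/45$ supports the rates $1/\tau_v$, so Corollary 1 gives (a). In (b), each permitted interval is longer than $2\tau_v$ and therefore contains a frame of length $\tau_v$. Keep one reading in each interval and discard the others. □

Applying (a) to a maximizer of $\widetilde{\mathbf P}$ gives every source at least $1/90$ of its rate in that maximizer. If $U$ is positively homogeneous of degree one, the resulting utility is at least $1/90$ of that of any feasible schedule. This covers the minimum rate and the weighted geometric mean, which expresses proportional fairness.

## 6. ROUNDING VIA NESTED FLOWS

We now prove Theorem 1. We may assume $\ell>0$. The general case follows by taking a limit, as only finitely many schedules repeat every $P$ timestamps.

### 6.1 Moats

View each link as a segment of length $\ell_e$. Let $d$ be the resulting distance, and let $B(v,r)$ be the closed ball of radius $r$ about $v$.

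Order the sink first and then the sources by nonincreasing rate, breaking ties arbitrarily. Write $u\prec w$ if $u$ precedes $w$. For a source $w$, let $p(w)$ be a nearest preceding node, and put $\rho_w=d(w,p(w))$.

For a source $z$ and $0<r\le\rho_z/6$, the *moat* $M(z,r)$ is the connected component containing $z$ of
$$B(z,r)\cup H_z,\qquad\text{where } H_z=\bigcup_{w\succ z}B(w,\rho_w/6).$$

**Lemma 1.**

(a) $M(z,r)\subseteq B(z,2r)$. In particular, $M(z,r)$ contains no node preceding $z$.

(b) If $w\succ z$, every moat of $w$ is contained in $M(z,r)$ or is disjoint from it.

PROOF. A moat of $w\succ z$ is a connected subset of $H_z$, which gives (b).

We prove (a) by backward induction along the order. The set $M(z,r)$ consists of $B(z,r)$ and the components of $H_z$ that meet it. Let $Q$ be such a component, and let $w$ be the first source among those whose balls form $Q$. Then $Q\subseteq M(w,\rho_w/6)$. Put $D=d(z,w)\ge\rho_w$. By induction, $Q\subseteq B(w,D/3)$. Since $Q$ meets $B(z,r)$, we have $D\le r+D/3$. Hence every point of $Q$ is within $4D/3\le2r$ of $z$. The last assertion of (a) follows from $2r<\rho_z$. □

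Put $h=\lceil\log_2(8n)\rceil$ and $r_{w,i}=2^{i-h}\rho_w/6$ for $0\le i\le h$. Define
$$M_0(w)=\{w\},\qquad M_i(w)=M(w,r_{w,i})\quad(1\le i\le h).$$
These sets increase with $i$, and Lemma 1 also holds for the singletons.

Subdivide the links at all points at distance exactly $r_{w,i}$ from $w$, for all $w$ and $i$. Each piece inherits the value $y_e$ of its link. We call the pieces *edges*. There are polynomially many, and every $M_i(w)$ is now a subgraph.

### 6.2 The Flow in One Cell

We will assign each source $u$ an index $i_u\in\{0,\dots,h\}$, and write $M_u=M_{i_u}(u)$ and $r_u=r_{u,i_u}$. We call $M_u$ the *cell* of $u$. The cell of $s$ is the whole network, and we set $x_s=r_s=0$.

Indices are assigned recursively, starting from the cell of $s$. A cell with $i_u=0$ needs no processing and has zero flow. Any other cell $M_u$ is processed as follows.

The *candidates* are the sources in $M_u$ other than $u$. By Lemma 1, they follow $u$ in the order and all their moats lie in $M_u$. Each candidate $w$ starts with $i_w=0$. Its *reach* is
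$$N_w=M_{\min(i_w+1,h)}(w)\subseteq B(w,4r_w).$$

Build a directed network with two kinds of parts. The *tolls* below serve only to select a flow and are separate from lengths.

- Each edge $e$ of $M_u$ gives two opposite *ordinary arcs*, each with capacity $y_e$ and toll 1.
- Each candidate $w$ has a *hub*: an arc $w^-\to w^+$ between two new vertices, with capacity $x_w/16$ and toll $c_w\in(0,1)$. These tolls increase strictly along $\prec$. For every vertex $a\in N_w$ there are arcs $a\to w^-$ and $w^+\to a$, with unlimited capacity and no toll.

A passage $a\to w^-\to w^+\to b$ represents shortest paths from $a$ to $w$ and from $w$ to $b$. Its length is at most $8r_w$.

We require a flow of value $x_u$ from $u$ to the set of vertices of $M_u$ at distance at least $r_u$ from $u$. Such a flow exists initially. For $u\ne s$, decompose a flow from $u$ to $s$ within $y$ into paths, and stop each path when it first reaches distance $r_u$. For $u=s$, take the zero flow.

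**Growth rule.** Compute a flow $f$ of minimum toll. If some candidate $w$ with $i_w<h$ has an unsaturated hub, do the following and repeat.

1. Increase $i_w$ by one, so that $M_w$ becomes the old reach.
2. Delete the ordinary arcs of the edges in $M_w$.
3. Delete all other candidates in $M_w$, with their hubs.
4. Extend the arcs of the hub of $w$ to its new reach.

When the rule stops, call the remaining candidates the *children* of $u$, and call the final flow $f_u$.

**Lemma 2.** The required flow exists throughout, and the rule stops after at most $nh$ steps. At the end:

(a) the children's cells are disjoint and contain all sources of $M_u$ other than $u$;

(b) $f_u$ is acyclic and uses no ordinary arc of an edge in a child's cell;

(c) every child $w$ has a saturated hub or has $i_w=h$.

PROOF. We show that $f$ uses nothing that a step deletes. Suppose that it uses an ordinary arc $a\to b$ in the old reach of $w$. Moving a little of this flow to the unsaturated hub of $w$ lowers the toll, because $c_w<1$.

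Suppose instead that it uses the hub of another candidate $z$ in that reach. Lemma 1 gives $z\succ w$ and $N_z\subseteq N_w$. Moving a little flow from the hub of $z$ to that of $w$ again lowers the toll.

Both cases contradict minimality, so $f$ stays feasible. Each step increases an index, which bounds the number of steps.

When $w$ deletes $z$, the new cell of $w$ contains the cell of $z$. So the cells of the remaining candidates always cover the original candidates. If the cells of two children $w\prec z$ met, Lemma 1(b) would give $z\in M_w$, and $z$ would have been deleted. This proves (a).

Every directed cycle has positive toll, so a minimum-toll flow is acyclic. Together with the deletions, this gives (b). Statement (c) is the stopping condition. □

We then process the cell of each child, whose index is now fixed. By Lemma 2(a), every source becomes a child exactly once.

### 6.3 Length Analysis

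Let $\lambda_u$ be the sum of length times flow over the ordinary arcs of $f_u$, and put $A=\sum_{u\in S}x_ur_u$.

**Lemma 3.** $\sum_u\lambda_u\le Y$ and $A\le\frac{49}{24}Y$.

PROOF. The flow $f_u$ uses ordinary arcs only on edges that lie in $M_u$ and in no child's cell. Any two cells are disjoint, or one lies in a child's cell of the other. So each edge carries ordinary flow for at most one $u$. By acyclicity it does so in only one direction. This gives the first bound.

If $i_u\ge1$, every path of $f_u$ represents a walk of length at least $r_u$. Therefore
$$x_ur_u\le\lambda_u+\sum_{w\text{ child of }u}\frac{x_w}{16}\cdot8r_w. \tag{1}$$

If $i_u=0$, then $x_ur_u\le Y/(48n)$, because $x_u\rho_u\le x_ud(u,s)\le Y$. Summing over all sources gives $A\le Y+A/2+Y/48$. □

### 6.4 Assigning Timestamps

We use the integrality of flows in the following form [15]. Given a flow of integer value and a linear cost, one can find in polynomial time an integral flow of the same value and no greater cost, in which the flow on each arc is rounded up or down.

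PROOF OF THEOREM 1. Consider a source $u$ with $i_u\ge1$. The flow $16Pf_u$ has value $16P/\tau_u$, and it sends $P/\tau_w$ through each saturated hub $w$. These numbers are integers. Round the flow to an integral one of no greater length. The value and the flows through these hubs are unchanged, and the flow remains acyclic. Assign it to the frame $[0,P)$.

Whenever a frame longer than $\tau_u$ has been assigned a flow $g$, round $g/2$ to an integral flow $g'$. Assign $g'$ to its first half and $g-g'$ to its second half. An even amount on any arc is divided equally. Since $\tau_w\ge\tau_u$ for every child $w$, we obtain two properties.

- For each saturated hub $w$, every frame of length $\tau_w$ has one unit of flow through that hub.
- Every frame of length $\tau_u$ has an acyclic integral flow of value 16. This flow is a sum of 16 paths, which represent 16 walks starting at $u$.

We now build, for each timestamp, a connected subgraph containing $s$. Initially it is $\{s\}$. Process the sources in the order $\prec$. For a source $w$ and each frame $W\subseteq[0,P)$ of length $\tau_w$, choose the sampling time as follows.

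- Suppose that the hub of $w$ is saturated in the flow of its parent $u$. Then $W$ contains a frame of length $\tau_u$ one of whose walks passes through this hub. Let $w$ sample when $u$ samples in that frame.
- Otherwise $i_w=h$, so $\rho_w=6r_w$. Let $w$ sample at the first sampling time of $p(w)$ in $W$, or at the start of $W$ if $p(w)=s$. At that timestamp, add a shortest path from $w$ to $p(w)$.

In both cases, add the 16 walks of $w$ for the frame $W$, if it has any, at its sampling time. By induction, every source is connected to $s$ when it samples. At each timestamp, discard the partly covered links of $G$ and take a spanning tree of what remains.

The right side of (1) bounds the length of $f_u$. Hence the walks have mean length at most $16Y+8A$ per timestamp. The added shortest paths have mean length at most $6A$. By Lemma 3, the total is at most
$$16Y+14A\le44.6\,Y.$$

For the running time, fix a deterministic rounding rule. The flow of a given frame is found by at most $\log_2P$ halvings. To find the sampling time of $w$ in a given frame, we identify one frame of one preceding node, following the unit of hub flow through the halvings if necessary. We then recurse, to depth at most $n$. To construct $T_t$, do this for each source and its frame containing $t$. □

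## 7. EXACTLY PERIODIC COLLECTION

The schedules above move a reading within its frame from one frame to the next. We now show that this freedom cannot be removed.

**Theorem 3.**

(a) If $x\in\mathcal C$ has at most $L$ distinct values, some feasible exactly periodic schedule gives every source rate at least $x_v/(46L)$.

(b) For every integer $L>96$ there is a network with fixed link capacities and $n=2^{O(L^2\log L)}$ nodes, and a vector $x\in\mathcal C$ with $L$ distinct values, such that every feasible exactly periodic schedule gives some source rate less than $96x_v/L$.

In (b), the loss is $\Omega(L)=\Omega(\sqrt{\log n/\log\log n})$.

PROOF OF (a). Let $y\in\Pi$ support $x$, and consider the sources with $x_v=\xi$. The vector $y/\xi$ supports rate 1 for them. Corollary 1 gives a sequence of trees, each containing all these sources, with load at most $45y/\xi$. Use these trees at the multiples of $\lceil45L/\xi\rceil\le46L/\xi$. The resulting load is at most $y/L$. Superimpose the schedules of the different classes, taking a spanning tree of the union at each timestamp. □

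The rest of this section proves (b).

### 7.1 A Random Gadget

Put
$$\Delta=22L^3,\qquad m=\Delta^{6L},\qquad J=4L\Delta^L.$$
A *gadget* has two ends $a,b$ and $L$ layers of $m$ inner nodes. Consecutive layers are joined by $\Delta$ numbered perfect matchings. Each node of the first layer has $\Delta$ parallel links to $a$, and each node of the last layer has $\Delta$ parallel links to $b$. There are $(L+1)\Delta m$ links in all.

A *forward path* is a path between inner nodes that advances one layer at each step. A *list system* gives each inner node $v$ a set $\Lambda(v)$ of at most $J$ inner nodes. It *marks* every link on a forward path from any node $v$ to a node of $\Lambda(v)$.

**Lemma 4.** For any family of at most $m^{5L^2m}$ list systems, the matchings can be chosen so that each system marks at most a fraction $1/(2L)$ of the links.

PROOF. Choose the matchings uniformly and independently. Fix a list system and put $k=11L^2m$. We show that it marks at least $Lk$ links with probability at most $m^{-k/2}$. A union bound then finishes the proof, since $k/2>5L^2m$ and $Lk/((L+1)\Delta m)\le1/(2L)$.

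The *code* of a forward path is its first node together with its sequence of matching numbers. There are at most $Lm\Delta^L$ codes. Fix an order on them. Scan, in this order, the paths that end in the list of their first node. Keep a path if it has a *new* link, meaning one that lies on no previously kept path. If at least $Lk$ links are marked, at least $k$ paths are kept. The number of choices for the codes of the first $k$ is at most
$$\binom{Lm\Delta^L}{k}\le\left(\frac{3Lm\Delta^L}{k}\right)^k\le\Delta^{Lk}.$$

A uniform matching contains $j$ prescribed links with probability at most $(m-j)!/m!\le(3/m)^j$. So, for fixed codes, we may bound the probability by summing over all possible traces of the $k$ paths, with a factor $3/m$ for each new link.

Trace the paths in order. For each path, choose the position of its last new link and its final node, in at most $LJ$ ways. Each earlier new link of the path has at most $m$ possible heads, and so contributes a factor at most 3. The last new link has at most one possible head, found by following already specified matching links backward from the final node. It contributes $3/m$.

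Thus each path contributes at most $LJ3^L/m$. The probability is at most
$$\left(\Delta^LLJ3^L/m\right)^k\le\left(\Delta^{3L}/m\right)^k=m^{-k/2}.\qquad\square$$

We apply the lemma to lists defined by sampling patterns. A *pattern* consists of a positive integer $Q\le m^{2L}$ and, for each inner node, a progression $o_v+q_v\mathbb Z$ with $Q/2<q_v\le Q$. There are at most $(m^{2L})^{2Lm+1}\le m^{5L^2m}$ patterns.

Call $v$ *solo* at $t$ if it is the only node of its layer that samples at $t$. Put a node $v'$ of a later layer in $\Lambda(v)$ if the timestamps at which both are solo have density at least $1/(2\Delta^LQ)$. The node $v$ has rate below $2/Q$, and at most one node per layer is solo at any timestamp. Hence $|\Lambda(v)|\le J$.

These lists do not depend on the matchings. Fix a gadget that satisfies Lemma 4 for all of them.

### 7.2 The Network

Let $G_0$ be a single link at $s$, of length 1 and capacity 1. Obtain $G_j$ from $G_{j-1}$ by replacing every link $e$ with a copy of the gadget, with $a$ at the end nearer to $s$. The new links have length $\ell_e/(L+1)$ and capacity $y_e/(\Delta m)$. The new nodes are sources with $x_v=y_e/m$.

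Our network is $G_L$. It has $2^{O(L^2\log L)}$ nodes and $L$ distinct rates, and $\sum_e\ell_ey_e=1$. Its capacities, directed away from $s$, form an acyclic unit flow that sends $x_v$ through each source $v$. Thus $x\in\mathcal C$.

Suppose that a feasible exactly periodic schedule gives each source rate at least $x_v/K$, for an integer $1\le K\le L$. We will show that $K\ge L/48$.

Replace each period by a suitable multiple, so that it lies in $(K/(2x_v),K/x_v]$. This only discards readings. In the gadget replacing $e$, the sampling times now form a pattern with $Q=Km/y_e$, which is an integer at most $m^{2L}$. Mark the links of that gadget accordingly.

Call a link $e$ of $G_j$ *crossed* at $t$ if $T_t$ connects its ends within the part of $G_L$ that replaced it. Let $\mu_e$ be the density of these timestamps. For $j<L$, put
$$X_e=\sum_{e'}\mu_{e'}-(L+1)\mu_e,$$
where $e'$ ranges over the links of the gadget replacing $e$.

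**Lemma 5.** $X_e\ge0$, and
$$3X_e+\mu_e+\sum_{e'\text{ marked}}\mu_{e'}\ \ge\ \frac{Ly_e}{2K}. \tag{2}$$

PROOF. Fix a timestamp $t$. Let $F$ be the set of crossed links of the gadget, and $I$ the set of its inner nodes in $T_t$. Let $\chi\in\{0,1\}$ indicate whether $e$ is crossed, that is, whether $F$ connects $a$ to $b$. Every node of $I$ is connected by $F$ to $a$ or $b$, so $|F|\ge|I|+\chi$. Hence
$$X:=|F|-(L+1)\chi\ \ge\ |I|-L\chi\ \ge\ 0.$$
The mean of $X$ over time is $X_e$.

Let $\sigma$ be the number of inner nodes that sample at $t$. If $\chi=0$, then $\sigma\le X$.

If $\chi=1$, every layer meets $I$. At most $X$ layers contain two or more nodes of $I$, and these layers contain at most $2X$ such nodes in total. The other layers form at most $X+1$ runs of consecutive layers. Within a run, the nodes of $I$ lie on a forward path in $F$, since $F$ connects $a$ to $b$.

Call two successive sampling nodes of a run a *good pair*. Both nodes are solo, and the paths joining different good pairs share no link. If $\pi$ is the number of good pairs, taken as zero when $\chi=0$, then in both cases
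$$\sigma\le3X+\chi+\pi.$$

Now average over time. The mean of $\sigma$ is at least $Lm/Q$. A good pair $(v,v')$ with $v'\in\Lambda(v)$ has a marked link on its path, so such pairs contribute at most $\sum_{e'\text{ marked}}\mu_{e'}$. Each $v$ reaches at most $\Delta^L$ nodes by forward paths, so the other good pairs contribute at most
$$Lm\cdot\Delta^L\cdot\frac1{2\Delta^LQ}=\frac{Lm}{2Q}.$$
Since $m/Q=y_e/K$, we obtain (2). □

### 7.3 Accumulating the Loss

PROOF OF THEOREM 3(b). Let $C_e$ be the mean length of $T_t$ within the part that replaced $e$, divided by $\ell_e$. Every crossing of $e$ has length at least $\ell_e$, so $C_e\ge\mu_e$. We prove by induction on $j\le L$ that every link $e$ of $G_{L-j}$ satisfies
$$C_e\ge\alpha_j\mu_e+\beta_jy_e/K, \tag{3}$$
where
$$\alpha_j=\frac34-\frac{j}{6(L+1)},\qquad \beta_0=0,\qquad \beta_j=\Big(1-\frac1{2L}\Big)\beta_{j-1}+\frac1{24}.$$

The case $j=0$ follows from $C_e\ge\mu_e$. For $j\ge1$ we have $(L+1)C_e=\sum_{e'}C_{e'}$. Use $C_{e'}\ge\mu_{e'}$ on the marked links and the induction hypothesis on the others. With $\alpha=\alpha_{j-1}\in[1/2,3/4]$, Lemma 4 gives
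$$(L+1)C_e\ge\alpha(L+1)\mu_e+\Big[\alpha X_e+(1-\alpha)\sum_{e'\text{ marked}}\mu_{e'}\Big]+(L+1)\Big(1-\frac1{2L}\Big)\frac{\beta_{j-1}y_e}{K}.$$
The bracket is at least $\frac16\big(3X_e+\sum_{e'\text{ marked}}\mu_{e'}\big)$. By (2), this is at least $Ly_e/(12K)-\mu_e/6$. Dividing by $L+1$ proves (3).

Since $(1-\frac1{2L})^L\ge\frac12$, we have $\beta_L\ge L/48$. Applied to the link of $G_0$, (3) shows that the mean tree length is at least $L/(48K)$. Feasibility bounds this mean by $\sum_e\ell_ey_e=1$, so $K\ge L/48$.

If all rates were at least $96x_v/L$, we could take $K=\lceil L/96\rceil<L/48$, a contradiction. □

## 8. DISCUSSIONS

### 8.1 Replenishment with Fixed Turnover Times

In the problem of [6], a vehicle makes one tour from a depot $s$ each day, in an undirected graph with nonnegative lengths. Client $v$ must be visited in every interval of $\theta_v$ consecutive days. MIN-AVG minimizes the mean tour length, and MIN-MAX minimizes the longest tour.

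**Theorem 4.** MIN-AVG has a 180-approximation, and MIN-MAX has a 2521-approximation. Both algorithms are deterministic and compute the tour of any requested day in polynomial time.

PROOF. Contract links of length zero. Let $\tau_v$ be the largest power of two with $2\tau_v-1\le\theta_v$. One visit in each frame of length $\tau_v$ satisfies client $v$, and $1/\tau_v<4/\theta_v$.

*MIN-AVG.* In any solution, the mean numbers of link traversals $z$ satisfy $z(\partial X)\ge2/\theta_v$ for $v\in X\subseteq V\setminus\{s\}$. So $2z$ supports the rates $1/\tau_v$. Linear programming therefore finds a supporting vector with $Y\le2\,\mathrm{OPT}$. Apply Theorem 1 and walk around each tree. The mean tour length is at most $180\,\mathrm{OPT}$.

*MIN-MAX.* Let $D\le\mathrm{OPT}/2$ be the greatest distance from $s$ to a client. Visit the clients with $\tau_v\ge n$ in rotation, one per day. This adds at most $2D$ to each tour. For the other clients, the previous construction gives an explicit schedule of $P<n$ days. Let $\gamma$ be the larger of its mean tour length and $2D$, so that $\gamma\le180\,\mathrm{OPT}$.

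For each $2^j\le P$, we build a schedule $\Sigma_j$ of $2^j$ days that visits every client with $\tau_v\le2^j$ in each of its frames. Its mean tour length will be at most $5\gamma/2$, and its maximum at most $14\gamma$.

Start from a frame of length $2^j$ of the explicit schedule whose mean is at most $\gamma$. Call a subframe *heavy* if its mean exceeds $2\gamma$. The maximal heavy subframes are proper and disjoint, and they cover at most half of the days. By maximality, each has mean at most $4\gamma$. Leave those of length one unchanged. In each other one, say $W$, do the following.

1. Concatenate its tours and cut the walk into $|W|/2$ equal pieces, as in [14]. Each piece has length at most $8\gamma$.
2. Turn each piece into a tour of its clients, adding at most $2D\le\gamma$.
3. Fill $W$ with $\Sigma_{\log_2|W|}$. Add one of the new tours to each of its $|W|/2$ lightest days, whose tours have length at most $5\gamma$.

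A client's frame inside $W$ is served by induction. A frame containing $W$ keeps all its visits. The maximum is at most $14\gamma$, and the mean is at most $\gamma+\frac12(\gamma/2+5\gamma/2)=5\gamma/2$.

Use $\Sigma_{\log_2P}$ together with the rotation. Every tour has length at most $14\gamma+2D\le2521\,\mathrm{OPT}$. □

### 8.2 Node-Exclusive Interference

Theorem 3(b) also holds under node-exclusive interference, with 192 in place of 96. Replace each link $e$ of $G_L$ by a path of three links with capacities $1,y_e,1$. The resulting graph is bipartite, so a load vector is feasible when the time shares of the links at each node sum to at most 1. Load $y_e/2$ on all three links meets this condition. Hence $x/2$ lies in the new cut-set region. The middle links still limit every schedule to load $y$ in $G_L$.

### 8.3 Small Jitter

The loss in Theorem 2(b) cannot be made independent of $\delta$. In $G_L$, rates of at least $96x_v/L$ require periods of at most $m^{2L}$. For $\delta\le m^{-2L}$, a $\delta$-periodic source with such a period is exactly periodic, so Theorem 3(b) applies. We do not determine the best dependence on $\delta$, or the exact order of the loss for exact periodicity as a function of $n$.

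### 8.4 Scope

Our schedules are computed centrally. They bound the spacing of timestamps and keep queues finite, but the delivery delay may be large. The upper bounds use undirected links and the freedom to change trees. The lower bound concerns tree-based aggregation and does not cover coding across timestamps.

## 9. CONCLUSIONS

In undirected networks, one convex region describes, within an absolute constant, the rates at which all sources can be sampled regularly and aggregated. This holds as long as each reading may move within a fixed fraction of its period. With exactly periodic readings, no choice of periods, offsets and trees gives such a guarantee.
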